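\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Borkar--Pattathil Indexability Theorem
for Egalitarian Processor Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Borkar and Pattathil that a discrete
time egalitarian processor sharing queue with linear holding cost, arrival
probability $p$ and capacity $q$ is Whittle indexable for the average cost when
$0<2p<q<1$. The proof uses no convexity, threshold policies or stationary
distributions, and it applies whenever $0<p<q<1$ and $p+q/2\le 1$, for any
holding cost of polynomial growth.
\end{abstract}

\section{Introduction}

Whittle's index heuristic \cite{Whittle} is widely used for routing jobs to
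parallel queues (see the survey \cite{NinoSurvey}), but it is defined only when
each queue is indexable. Borkar and Pattathil \cite{BP} established this
property for egalitarian processor sharing, where several jobs may leave in one
slot, assuming that each capacity exceeds twice the arrival probability. Their
argument passes through geometric ergodicity, a vanishing discount limit,
convexity of the value function, a long binomial computation giving the
threshold form of the optimal policy, a comparison of stationary distributions,
and an envelope argument. Ayesta, Gupta and Verloop \cite{AGV} take a shorter
route, for limited processor sharing and with no load condition on the
individual server. They observe that the states above the first passive one are
transient, so that some threshold policy attains the optimal average cost, and
then use the last two of these steps. This orders the best thresholds. It does
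not examine which action is preferable at the transient states, because the
average cost does not depend on those actions.

Our purpose is to prove the theorem of \cite{BP}, transient states included,
without any of these six steps. Subtracting a linear function from the value
function moves the tax for passivity to the empty state. A termwise comparison
of Bernoulli variables and one induction then show that, in every state, the
advantage of admitting a job increases with the tax. The only theorem we import
is Banach's fixed point theorem. The hypotheses, (\ref{load}) and
(\ref{growth}) below, are weaker than those of \cite{BP}.

Several of the tools are familiar. Treating an average cost problem through the
cost incurred until a fixed state is reached is the method of \cite{SW} and
\cite{Bertsekas}, and it is used for indexability in \cite{GHK}. For weighted
supremum norms see \cite{Wessels}, and for carrying inequalities through value
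iteration, also between two parameter values, see \cite{Koole}, \cite{Cil}. The
monotonicity of the advantage corresponds to the positivity of marginal
workloads in \cite{Nino}, where birth--death queues are treated. What we add is
the observation that, once the tax has been moved, the inequality of Lemma
\ref{interlace} suffices.

Section 2 sets out the model and the assumptions. Section 3 transforms the
dynamic programming equation, and Section 4 proves the one structural property
that is needed. Indexability is deduced in Section 5. Section 6 records what is
not covered.

\section{The Model}

In the system of \cite{BP}, a job arrives in each slot with probability $p$ and
is sent to one of several servers. Whittle's relaxation replaces the constraint
that exactly one server be open to arrivals by a tax $\lambda\in\R$, paid by a
server for each slot in which it is closed. The servers can then be studied
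separately, so we consider a single one, of capacity $q$.

Its queue length $X_t$ lies in $\N:=\{0,1,2,\dots\}$. When $x\ge1$ jobs are
present, each leaves during the slot with probability $q/x$, independently of
the others. The number that stay is therefore
\[
Y_x\sim \mathrm{Bin}(x,\,1-q/x)\quad (x\ge1),\qquad Y_0=0 .
\]
On the basis of the past, the controller chooses $\nu_t=1$ (active: an arrival
is admitted) or $\nu_t=0$ (passive). Given the past, with $X_t=x$ and
$\nu_t=\nu$, the next state has the law of $Y_x+\nu\xi$, where $\xi$ is
Bernoulli$(p)$ and independent of $Y_x$. The objective is to minimize
\begin{equation}\label{cost}
\limsup_{T\uparrow\infty}\frac1T\sum_{t=0}^{T-1}
E\big[F(X_t)+(1-\nu_t)\lambda\big],
\end{equation}
where $F:\N\to\R$ is the holding cost, normalized so that $F(0)=0$.

A state is called \emph{passive} for the tax $\lambda$ if $\nu=0$ attains the
minimum at that state in the dynamic programming equation (\ref{DP}) below. The
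problem is \emph{Whittle indexable} if the set of passive states grows
monotonically as $\lambda$ decreases, with limits $\emptyset$ as
$\lambda\uparrow\infty$ and $\N$ as $\lambda\downarrow-\infty$. The
\emph{Whittle index} of a state is the tax at which the two actions tie there.

We assume throughout that
\begin{equation}\label{load}
0<p<q<1,\qquad p+\frac q2\le1,
\end{equation}
and that
\begin{equation}\label{growth}
|F(x)|=O(z^x)\quad\text{for some fixed } z\in(1,q/p).
\end{equation}
The theorem of \cite{BP} concerns $F(x)=Cx$ with $C>0$, under the standing
assumption $0<2p<q<1$ of that paper. Then $p$ and $q/2$ are both less than
$1/2$, so (\ref{load}) holds. Every $F$ of polynomial growth satisfies
(\ref{growth}) for all $z\in(1,q/p)$.

\section{The dynamic programming equation}

For $h:\N\to\R$ write
\[
P_\nu h(x):=E\,h(Y_x+\nu\xi),\qquad Mh(x):=\min\{P_0h(x),\,P_1h(x)\}.
\]
Let $\B$ be the Banach space of functions with $h(0)=0$ and
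$\|h\|:=\sup_x z^{-x}|h(x)|<\infty$. The dynamic programming equation for
(\ref{cost}), in the unknowns $V\in\B$ and $\beta\in\R$, is
\begin{equation}\label{DP}
V(x)+\beta=F(x)+\min\{\lambda+P_0V(x),\ P_1V(x)\},\qquad x\in\N .
\end{equation}
Existence and uniqueness of its solution will be part of Theorem \ref{main}. We
begin by removing $\lambda$ from the equation at every state except $0$.

\begin{lemma}\label{shift}
Let $V\in\B$ and $\beta,\lambda\in\R$. Put $U(x):=V(x)-\lambda x/p$ and
$g:=\beta-\lambda+\lambda q/p$. Then $(V,\beta)$ solves (\ref{DP}) if and only
if
\begin{align}
U(x)&=F(x)-g+MU(x)\qquad (x\ge1),\label{busy}\\
\lambda&=\frac pq\big(g-p\min\{0,U(1)\}\big).\label{idle}
\end{align}
Moreover, $\lambda+P_0V-P_1V=P_0U-P_1U$.
\end{lemma}

\begin{proof}
Since $E\xi=p$, for both values of $\nu$ we have
\[
(1-\nu)\lambda+P_\nu V(x)=P_\nu U(x)+\lambda+\frac\lambda p\,EY_x .
\]
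This gives the last claim. For $x\ge1$ we have $EY_x=x-q$, and substitution
turns (\ref{DP}) into (\ref{busy}). For $x=0$ it turns (\ref{DP}) into
$\beta=\lambda+p\min\{0,U(1)\}$, which is (\ref{idle}).
\end{proof}

We may therefore take $g$ as the parameter, solve (\ref{busy}), and read off
$\lambda$ from (\ref{idle}). Define $T_gh(0):=0$ and
$T_gh(x):=F(x)-g+Mh(x)$ for $x\ge1$.

\begin{lemma}\label{fixed}
For each $g\in\R$, equation (\ref{busy}) has exactly one solution $U_g\in\B$.
It equals $\lim_n T_g^n0$ and is continuous in $g$.
\end{lemma}

\begin{proof}
Let $\rho:=\exp\{(z-1)(p-q/z)\}$, which is less than $1$ because $1<z<q/p$. For
$x\ge1$, the bound $1+s\le e^s$ gives
\begin{equation}\label{drift}
E\,z^{Y_x+\nu\xi}\le
z^x\Big(1-\frac{q(z-1)}{xz}\Big)^x\big(1+p(z-1)\big)\le\rho z^x .
\end{equation}
As $|Mh-Mh'|\le\max_\nu P_\nu|h-h'|$, it follows that
\[
\|T_gh-T_{g'}h'\|\le|g-g'|+\rho\|h-h'\|\qquad(h,h'\in\B).
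\]
Also $T_g0\in\B$ by (\ref{growth}). So $T_g$ is a contraction of $\B$, and the
fixed points satisfy $\|U_g-U_{g'}\|\le|g-g'|/(1-\rho)$.
\end{proof}

\noindent\textbf{Remark 1:} A solution of (\ref{DP}) has its usual meaning. By
(\ref{drift}), $Ez^{X_{t+1}}\le\rho Ez^{X_t}+z$ under any control, so $EV(X_t)$
stays bounded from any initial state. By (\ref{DP}), the expected cost of slot
$t$ is at least $\beta+EV(X_t)-EV(X_{t+1})$, with equality when minimizing
actions are used. Summing over $t$ shows that these actions are optimal and
that $\beta$ is the optimal cost. The value function constructed in
\cite[Section 3]{BP} solves (\ref{DP}), vanishes at $0$ and is $O(e^{ax})$ with
$1<e^a<q/(2p)$. By uniqueness, with $z=e^a$, it coincides with ours, and so do
the passive states. Nothing in this remark is used in the proofs.

\section{Structural properties of the value function}

The next lemma says that a nonempty queue which admits arrivals is, one slot
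later, stochastically no longer than a queue which has one more job and refuses
them.

\begin{lemma}\label{interlace}
If $h$ is nondecreasing, then
\[
P_0h(x)\le P_1h(x)\le P_0h(x+1)\qquad(x\ge1).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\xi\ge0$. For the second, note that
$Y_x+\xi$ and $Y_{x+1}$ are both sums of $x+1$ independent Bernoulli variables.
In the former the parameters are $1-q/x$ ($x$ times) and $p$. In the latter
they all equal $1-q/(x+1)$, which is at least $1-q/x$ and also at least
$1-q/2\ge p$. Coupling the sums term by term gives $Y_x+\xi\le Y_{x+1}$.
\end{proof}

\begin{lemma}\label{difference}
If $g<g'$, then $U_g-U_{g'}$ is nondecreasing on $\N$, and
$U_g(1)-U_{g'}(1)\ge g'-g$.
\end{lemma}

\begin{proof}
Let $h,h'\in\B$ be such that $H:=h-h'$ is nondecreasing, and hence nonnegative.
Put $\widetilde H:=T_gh-T_{g'}h'$ and $\delta:=g'-g$. A difference of two
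minima lies between the smallest and the largest of the termwise differences,
so $P_0H\le Mh-Mh'\le P_1H$. For $x\ge1$, Lemma \ref{interlace} now gives
\[
\delta\ \le\ \widetilde H(x)\ \le\ \delta+P_1H(x)\ \le\ \delta+P_0H(x+1)
\ \le\ \widetilde H(x+1).
\]
Since $\widetilde H(0)=0$, the function $\widetilde H$ is again nondecreasing,
and $\widetilde H(1)\ge\delta$. Start from $h=h'=0$, iterate, and pass to the
limit by Lemma \ref{fixed}.
\end{proof}

\section{Whittle indexability}

\begin{theorem}\label{main}
Assume (\ref{load}) and (\ref{growth}), which hold in particular when
$0<2p<q<1$ and $F(x)=Cx$. For every $\lambda\in\R$, equation (\ref{DP}) has
exactly one solution $(V_\lambda,\beta_\lambda)\in\B\times\R$. For every
$x\in\N$, the advantage of the active action,
\[
A_x(\lambda):=\lambda+P_0V_\lambda(x)-P_1V_\lambda(x),
\]
is a continuous, strictly increasing function from $\R$ onto $\R$. The problem
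is Whittle indexable, and the index of $x$ is the unique zero $W(x)$ of $A_x$.
\end{theorem}

\begin{proof}
By Lemma \ref{fixed}, the functions
\[
\Lambda(g):=\frac pq\big(g-p\min\{0,U_g(1)\}\big),\qquad
a_x(g):=P_0U_g(x)-P_1U_g(x)
\]
are continuous. Let $g<g'$ and $H:=U_g-U_{g'}$. Lemma \ref{difference} yields
\begin{align*}
\Lambda(g')-\Lambda(g)&\ge\frac pq\,(g'-g),\\
a_x(g')-a_x(g)=p\,E\big[H(Y_x+1)-H(Y_x)\big]&\ge p\,\mathbb P(Y_x=0)\,(g'-g).
\end{align*}
Since $\mathbb P(Y_x=0)>0$, both $\Lambda$ and $a_x$ are increasing
homeomorphisms of $\R$.

Linear functions belong to $\B$. So by Lemmas \ref{shift} and \ref{fixed}, the
solutions of (\ref{DP}) correspond exactly to the pairs $(U_g,g)$ with
$\Lambda(g)=\lambda$, and there is just one such pair. The last claim of Lemma
\ref{shift} gives $A_x=a_x\circ\Lambda^{-1}$, which is an increasing
homeomorphism of $\R$. The set of passive states is therefore
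\[
\{x: A_x(\lambda)\le0\}=\{x:\lambda\le W(x)\}.
\]
Every $W(x)$ is finite, so this set grows monotonically from $\emptyset$ to
$\N$ as $\lambda$ decreases from $\infty$ to $-\infty$.
\end{proof}

\noindent\textbf{Remark 2:} For $F(x)=Cx$ with $C>0$, all states are passive
precisely when $\lambda\le pC/q$. Indeed, if $h\in\B$ is nondecreasing, then
$T_Ch(x)=C(x-1)+P_0h(x)\ge0$ for $x\ge1$, and $T_Ch$ is nondecreasing by Lemma
\ref{interlace}. Hence $U_C$ is nondecreasing and $a_x(C)\le0$ for all $x$. At
$x=1$, equation (\ref{busy}) reads $U_C(1)=(1-q)U_C(1)$, so $U_C(1)=0$ and
$a_0(C)=0$. Thus $W(x)\ge W(0)=\Lambda(C)=pC/q$.

\medskip

The proof also indicates how to compute the index. We have $W(x)=\Lambda(g_x)$,
where $g_x$ is the zero of the increasing function $a_x$ and can be located by
bisection. The values of $U_g$ that this requires are obtained by iterating
$T_g$, with an error that decays like $\rho^n$.

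\section{Conclusions and Future Work}

Under (\ref{load}) and (\ref{growth}), indexability of the processor sharing
queue follows from the monotonicity of the difference of two transformed value
functions. The shape of an individual value function plays no part, which is
why the holding cost need not be convex or even monotone. For the same reason,
the proof neither uses nor yields the threshold form of the passive set, an
intermediate result of \cite{BP} for linear costs.

Borkar and Pattathil asked whether the condition $q>2p$ could be weakened. As
far as indexability is concerned, (\ref{load}) is such a weakening. Two ranges
of parameters, both outside their hypothesis, are not covered here. If $p\ge q$
the contraction estimate (\ref{drift}) is lost, and if $p+q/2>1$ the coupling
in Lemma \ref{interlace} fails at $x=1$. An equally short treatment of
(\ref{DP}) in those ranges would be of interest.

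\end{document}
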